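# Between Rennala and Malenia: Near-Tight Time Complexity of Heterogeneous Nonconvex Optimization under Strong Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ workers of different speeds minimize an average $f$ of local functions $f_i$, the optimal running time depends on a harmonic mean of their computation times if the $f_i$ are equal. It depends on the arithmetic mean if the $f_i$ are arbitrary. Tyurin (2026) showed that several standard similarity assumptions do not remove the arithmetic mean. He asked whether the same is true of the strong growth condition $\max_i\|\nabla f_i\|^2\le\rho\|\nabla f\|^2$ with $\rho=2$. We show that it is not, and we determine how large the improvement can be.

We consider nonconvex problems with a smooth average, bounded noise variance and known computation times. For every $\rho\ge1$ and all computation times, we prove an explicit lower bound against all randomized methods. We also give a method whose expected time matches it up to a factor $O(\log\log n)$. This factor is a constant when there is no noise or when the target error is small. The bound has the order of the homogeneous complexity at $\rho=1$ and of the heterogeneous complexity for $\rho\ge n^2$. At $\rho=2$, the complexity lies between expressions given by the 29th and 30th percentiles of the computation times. For convex problems with the Polyak–Łojasiewicz condition, we find the optimal small-error complexity up to universal constants.

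## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where worker $i$ can compute only stochastic gradients $\nabla f_i(x;\xi)$ of $f_i$. Except in Section 3.2, the goal is an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$.

**Assumption 1.1 (Global smoothness).** Each $f_i$ is differentiable, and $\nabla f$ is $L$-Lipschitz.

**Assumption 1.2 (Initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 1.3 (Noise).** For all $i$ and $x$, $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$. Every computation uses an independent sample.

**Assumption 1.4 (Strong growth; Schmidt and Le Roux, 2013).** For some $\rho\ge1$, $\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2$ for all $i$ and $x$.

We use the fixed computation model of Mishchenko et al. (2022). One stochastic gradient takes worker $i$ at most $\tau_i$ seconds, where $0<\tau_1\le\dots\le\tau_n$, and communication is free.

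A *randomized method* knows the $\tau_i$ and the constants above. At any time it may start an idle worker at any point of $\mathbb R^d$, abort a computation, or stop and return a point. Its decisions are measurable functions of a random seed and of the stochastic gradients received so far.

Let $T^*_\rho$ be the infimum of the times $t$ with the following property: in every dimension, some randomized method finds an $\varepsilon$-stationary point in expected time at most $t$ on every problem satisfying Assumptions 1.1–1.4.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\tau_0=0$. The symbols $O,\Omega,\Theta$ hide universal constants unless stated otherwise.

### 1.1 Previous work

**The two extremes.** Tyurin and Richtárik (2023) showed that Rennala SGD, for equal $f_i$, and Malenia SGD, for arbitrary $f_i$, take time of order
$$T_{\rm homog}=\frac{L\Delta}{\varepsilon}\min_{m\in[n]}\Big(\sum_{i\le m}\frac1{\tau_i}\Big)^{-1}\Big(m+\frac{\sigma^2}{\varepsilon}\Big),\qquad T_{\rm heter}=\frac{L\Delta}{\varepsilon}\Big(\tau_n+\frac{\sigma^2}{n^2\varepsilon}\sum_{i\le n}\tau_i\Big),$$
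respectively. They proved that these bounds are optimal among zero-respecting methods.

**Assumptions in between.** For convex problems with the Polyak–Łojasiewicz (PŁ) condition, Tyurin (2026) proved that the arithmetic mean persists under first- and second-order similarity, and also under weak interpolation. He showed that strong interpolation together with a local PŁ condition restores the harmonic mean. His Remark 2.4 notes that the lower bound holds under $\|\nabla f_i\|^2\le2\|\nabla f\|^2+\zeta^2$ for every $\zeta>0$, and leaves $\zeta=0$ open.

Mahran et al. (2026) analyze an asynchronous method for nonconvex problems under such a growth condition. Their leading term contains the arithmetic mean even when $\zeta=0$. Begunov and Tyurin (2026) show that discarding stragglers is nearly optimal for equal functions, and point out that it fails for arbitrary ones.

**Related techniques.** Allouah et al. (2023) showed that a growth constant determines how many Byzantine workers can be tolerated. Ajalloeian and Stich (2020) analyzed SGD with a relative bias, and Vasin and Gasnikov (2026) gave convex lower bounds for relative gradient errors. Sampling in inverse proportion to the square root of the cost is known from multilevel Monte Carlo (Rhee and Glynn, 2015), client sampling (Luo et al., 2022) and cost-aware SGD (Mohri et al., 2026). Our method combines a relative bias with this sampling rule.

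> **Main question:** Does strong growth remove the arithmetic mean of $\{\tau_i\}$, and what is the best possible time complexity for each $\rho$?

### 1.2 Contributions

**A lower bound for every growth constant.** We define an explicit quantity $\theta_\rho$ in (3). For $\varepsilon$ below a constant multiple of $L\Delta$, we prove $T^*_\rho=\Omega(\theta_\rho L\Delta/\varepsilon)$ (Theorem 3.1). This is our main result. In the hard instance, fast workers may hold gradients that are almost orthogonal to $\nabla f$, while strong growth holds at every point with the prescribed constant $\rho$.

**A nearly matching method.** Roulette SGD attains the lower bound up to a factor $O(\log\log(16+n))$ (Theorem 2.1). The factor is a constant if $\sigma^2=O(\rho\varepsilon)$ or if $\varepsilon$ is small enough.

**An answer to the open question.** In the convex setting of Tyurin (2026), the arithmetic-mean lower bound fails at $\rho=2$. We find the quantity that replaces the arithmetic mean for small $\varepsilon$, for every $\rho$ (Theorem 3.4).

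**Table 1.** Bounds on $T^*_\rho$ under Assumptions 1.1–1.4, for $\varepsilon\le c_0L\Delta$. Here $N_0=L\Delta/\varepsilon+\sigma^2L\Delta/(n\varepsilon^2)$, and $V_\rho$ is defined in (5).

| Regime | Lower bound | Upper bound |
|---|---|---|
| any $\rho$ | $\theta_\rho L\Delta/\varepsilon$ | $\theta_\rho L\Delta/\varepsilon\cdot\log\log(16+n)$ |
| any $\rho$, $\sigma^2\le\rho\varepsilon$ | $\theta_\rho L\Delta/\varepsilon$ | the same |
| any $\rho$, $\sigma>0$, small $\varepsilon$ | $V_\rho\sigma^2L\Delta/\varepsilon^2$ | the same |
| $\rho=2$ | $\tau_{\lceil0.29n\rceil}N_0$ | $\tau_{\lceil0.3n\rceil}N_0$ |
| $\rho=1$ | $T_{\rm homog}$ | the same (Rennala SGD) |
| $\rho\ge n^2$ | $T_{\rm heter}$ | the same (Malenia SGD) |

## 2 Strong Growth Does Help

Put
$$\nu=\frac n{\sqrt\rho},\qquad q=n-\nu,\qquad s=\frac{\sigma^2}{\rho\varepsilon}.$$
For $w\in[0,1]^n$ and $l\in\{0,\dots,n\}$, let
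$$D(w)=\sum_iw_i-q,\qquad A_l(w)=\sum_{i>l}w_i\sqrt{\tau_i},\qquad Q(w)=\sum_iw_i^2\tau_i.$$
Call $w$ *admissible* if $D(w)>0$. For such $w$, let $h=\frac1n\sum_iw_if_i$ and $\kappa=D(w)/\nu\in(0,1]$. Strong growth gives
$$\|\nabla f-\nabla h\|\le\frac{\sqrt\rho}n\sum_i(1-w_i)\,\|\nabla f\|=(1-\kappa)\|\nabla f\|.\tag{2}$$
So any set of more than $q$ workers provides a descent direction, although a poor one if $\kappa$ is small. The complexity is governed by
$$\boxed{\ \theta_\rho:=\min_{w\text{ admissible},\ 0\le l\le n}\left[\frac{\nu\,\tau_l}{D(w)}+\frac{A_l(w)^2}{D(w)^2}+\frac{s\,Q(w)}{D(w)^2}\right].\ }\tag{3}$$
The first term is the cost of waiting for workers $1,\dots,l$ in every step. The second is the cost of calling the slower workers in randomly chosen steps. The third is the cost of the noise.

> **Algorithm 1 (Roulette SGD).**
> **Input:** $x^0=0$, a stepsize $\gamma$, weights $w$, disjoint groups $G_0,\dots,G_J$ covering the support of $w$, probabilities $p_j$ with $p_0=1$, and deadlines $t_j\ge\max_{i\in G_j}\tau_i$.
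>
> For $k=0,\dots,N-1$:
> 1. Draw independent coins $\eta_j\sim{\rm Bernoulli}(p_j)$.
> 2. If $\eta_j=1$, each worker $i\in G_j$ returns the average $g_i$ of $\lfloor t_j/\tau_i\rfloor$ stochastic gradients at $x^k$.
> 3. Set $x^{k+1}=x^k-\gamma g^k$, where $g^k=\frac1n\sum_j\frac{\eta_j}{p_j}\sum_{i\in G_j}w_ig_i$.

**Theorem 2.1 (Upper Bound).** *Let Assumptions 1.1–1.4 hold, and let $\varepsilon\le L\Delta$. With the parameters of Appendix A, a uniformly random iterate of Algorithm 1 is $\varepsilon$-stationary, and the expected running time is*
$$O\Big(\Lambda\,\theta_\rho\frac{L\Delta}\varepsilon\Big),\qquad\Lambda:=\log\log\big(16+\min\{n,s\}\big).$$
*Moreover, for any admissible $w$ supported on $[m]$, the method with the single group $G_0=[m]$ takes time*
$$O\left(\Big[\frac{\nu\tau_m}{D(w)}+\frac{sQ(w)}{D(w)^2}\Big]\frac{L\Delta}\varepsilon\right).\tag{4}$$

**Remark 2.2.** This improves on both earlier methods. Let $\rho=2$ and $n\ge4$, and give weight one to the first $\lceil0.3n\rceil$ workers. Then (4) stays bounded as $\tau_1\to0$ and $\tau_n\to\infty$, while the time of Malenia SGD diverges. Now take $f_1=0$ with exact gradients, and $f_i=\frac n{n-1}f$ for $i>1$. Strong growth holds, but Rennala SGD with any fixed batch size never moves once $\tau_1$ is small enough.

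> **Takeaway 1:** Under strong growth, any fraction of the workers below $1/\sqrt\rho$ can be arbitrarily slow without making the complexity unbounded.

## 3 How Far Strong Growth Can Help

**Theorem 3.1 (Lower Bound).** *There is a universal constant $c_0>0$ such that, for all $n\ge1$, all computation times, all $\rho\ge1$, $\sigma\ge0$, $L,\Delta>0$ and $0<\varepsilon\le c_0L\Delta$,*
$$T^*_\rho\ge c_0\,\theta_\rho\frac{L\Delta}\varepsilon.$$

The proof uses a chain of about $L\Delta/\varepsilon$ blocks of coordinates. Each block takes time of order $\theta_\rho$ to discover. A fast worker with exact gradients cannot be given a nonzero multiple of $f$, because one gradient would then expose a whole block. We instead give it a function whose gradient correlates with $\nabla f$ everywhere, but exposes only a fraction of order $\tau_i/\theta_\rho$ of a block.

The construction cannot lose even a constant factor in $\rho$, since such a loss can change $\theta_\rho$ by an unbounded factor.

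### 3.1 From the homogeneous to the heterogeneous complexity

Choose $\lambda>0$ so that the numbers $\alpha_i=\min\{1,\tau_i/\lambda\}$ sum to $\nu$. Appendix C shows that
$$V_\rho:=\min_{w\text{ admissible}}\frac{Q(w)}{\rho D(w)^2}=\Big(\rho\sum_i\frac{\alpha_i^2}{\tau_i}\Big)^{-1},\tag{5}$$
with the minimum at $w_i=\min\{1,\lambda/\tau_i\}$. Workers faster than $\lambda$ thus get equal weights, as in Malenia SGD. The others get weights proportional to their speeds, as in Rennala SGD.

**Corollary 3.2.** *Let $\varepsilon\le c_0L\Delta$.*

*(a) $\theta_1L\Delta/\varepsilon=\Theta(T_{\rm homog})$, and $\theta_\rho L\Delta/\varepsilon=T_{\rm heter}$ for $\rho\ge n^2$.*

*(b) With $N_0$ as in Table 1, $T^*_2=\Omega(\tau_{\lceil0.29n\rceil}N_0)$ and $T^*_2=O(\tau_{\lceil0.3n\rceil}N_0)$.*

*(c) If $\sigma>0$ and $\varepsilon$ is small enough in terms of the other parameters, then $T^*_\rho=\Theta(V_\rho\sigma^2L\Delta/\varepsilon^2)$.*

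*(d) If $\rho=4$, $\sigma=0$, $n$ is even and $\tau_i=\max\{1,i-n/2\}$, then $T^*_4=\Theta(\sqrt n\,L\Delta/\varepsilon)$.*

Part (d) shows that the critical quantile alone does not determine the complexity. In that example, more than $q$ workers answer within one second, and the bound (4) is never below order $nL\Delta/\varepsilon$. The true factor $\sqrt n$ comes from balancing the first two terms of (3).

> **Takeaway 2:** As $\rho$ grows from $1$ to $n^2$, formula (3) describes the passage from $T_{\rm homog}$ to $T_{\rm heter}$, up to the factor $\Lambda$.

### 3.2 Extension to convex optimization

We now turn to the setting in which the question was asked.

**Assumption 3.3 (Convexity and global PŁ).** Each $f_i$ is convex. The set $X^*$ of minimizers of $f$ is nonempty, and ${\rm dist}(0,X^*)\le R$. For some $\mu\in(0,L]$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-\min f)$ for all $x$.

**Theorem 3.4 (Upper and Lower Bound).** *Consider problems satisfying Assumptions 1.1, 1.3, 1.4 and 3.3, with the goal $\mathbb E\,{\rm dist}(\bar x,X^*)^2\le\varepsilon$, where $\varepsilon\le R^2/16$.*

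*(a) For any admissible $w$ supported on $[m]$, Algorithm 1 with one group and nonincreasing stepsizes reaches the goal in time*
$$O\Big(\frac{\nu\tau_m}{D(w)}\cdot\frac L\mu\log\frac{R^2}\varepsilon+\frac{Q(w)}{\rho D(w)^2}\cdot\frac{\sigma^2}{\mu^2\varepsilon}\Big).$$

*(b) If $\sigma>0$, no randomized method that always stops within $V_\rho\sigma^2/(64\mu^2\varepsilon)$ seconds reaches the goal on all such problems.*

For $\sigma>0$ and small $\varepsilon$, the optimal time is therefore $\Theta(V_\rho\sigma^2/(\mu^2\varepsilon))$. At $\rho=2$, part (a) gives
$$O\Big(\tau_{\lceil0.3n\rceil}\Big[\frac L\mu\log\frac{R^2}\varepsilon+\frac{\sigma^2}{n\mu^2\varepsilon}\Big]\Big).$$
For $n\ge2$, this does not depend on $\tau_n$.

> **Takeaway 3:** The arithmetic-mean lower bound does not extend to the class $\max_i\|\nabla f_i\|^2\le2\|\nabla f\|^2$.

## 4 Conclusions

We determined the nonconvex time complexity under strong growth up to a doubly logarithmic factor, for every growth constant and all computation times. Three limitations remain:

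- We do not know whether the factor $\Lambda$ is needed at intermediate noise levels.
- The method is tuned using $\rho$ and $\{\tau_i\}$.
- As for $T_{\rm heter}$, only the smoothness of the average is constrained. The local functions in Theorem 3.1 can have very large smoothness constants, so a bound on those constants might allow faster methods.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and G. Rizk. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591, 2023.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2022.
- G. Begunov and A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
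- E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 2006.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- B. Luo, W. Xiao, S. Wang, J. Huang and L. Tassiulas. Tackling system and statistical heterogeneity for federated learning with adaptive client sampling. *INFOCOM*, 2022.
- A. Mahran, A. Maranjyan and P. Richtárik. Rescaled asynchronous SGD: optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.
- K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.
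- C. Mohri, A. Globerson, H. Kaplan, T. Koren and Y. Mansour. Cost-aware learning. arXiv:2604.28020, 2026.
- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.
- A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.
- A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

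## A Proof of the Upper Bound

**Lemma A.1.** *The minimum in (3) is attained and is positive. Every minimizer $(w,l)$ satisfies*
$$\sum_{i:\ \tau_i>4\theta_\rho}w_i\le\frac{D(w)}2,\qquad\sum_{i:\ w_i\le1/2}w_i\le D(w).$$

*Proof.* Since $q\ge0$, replacing $w$ by $w/\max_iw_i$ increases no term of (3). When $\max_iw_i=1$, either $\tau_l\ge\tau_1$ or $A_l(w)\ge\sqrt{\tau_1}$. On this set the objective is therefore positive and continuous, and it tends to infinity as $D(w)\to0$. So the minimum is attained.

At a minimizer, $\tau_l\le\theta_\rho$ because $D(w)\le\nu$. Hence every worker with $\tau_i>4\theta_\rho$ has $i>l$. The total weight of these workers is at most $A_l(w)/(2\sqrt{\theta_\rho})\le D(w)/2$.

Suppose the second inequality fails, and put $w'_i=\min\{1,2w_i\}$. Then $D(w')>2D(w)$, $A_l(w')\le2A_l(w)$ and $Q(w')\le4Q(w)$. The objective strictly decreases, a contradiction. ∎

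For a group $G$, define
$$\mathrm{cost}(G)=\Big(\sum_{i\in G}w_i\Big)^2\max_{i\in G}\tau_i+2s\sum_{i\in G}w_i^2\tau_i.$$

**Lemma A.2.** *Assume the hypotheses of Theorem 2.1. Let $w$ be admissible, let $G_0=[l]$, and let $G_1,\dots,G_J$ partition $\{i>l:w_i>0\}$. Put*
$$\Sigma=\sum_{j\ge1}\sqrt{\mathrm{cost}(G_j)},\qquad\bar\theta=\frac{\nu\tau_l}{D(w)}+\frac{2sQ(w)+\Sigma^2}{D(w)^2}.$$
*Then Algorithm 1 finds an $\varepsilon$-stationary point in expected time at most $34\,\bar\theta L\Delta/\varepsilon$.*

*Proof.* Let $h$ and $\kappa$ be as in (2). Take $\gamma=1/(4L)$, $N=\lceil16L\Delta/(\kappa\varepsilon)\rceil$ and $t_0=b_0=\kappa\bar\theta\ge\tau_l$. For $j\ge1$, take
$$b_j=\frac{t_0\sqrt{\mathrm{cost}(G_j)}}\Sigma,\qquad t_j=\max\Big\{b_j,\max_{i\in G_j}\tau_i\Big\},\qquad p_j=\frac{b_j}{t_j}.$$
Then $(1-p_j)/p_j\le\max_{i\in G_j}\tau_i/b_j$. One iteration takes expected time at most $\sum_{j\ge0}b_j\le2\kappa\bar\theta$.

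Condition on $x^k$, and write $v=\nabla f(x^k)$ and $u=\nabla h(x^k)=\mathbb Eg^k$. For $i\in G_j$, the variance of $g_i$ is at most $2\sigma^2\tau_i/t_j$. By independence and strong growth,
$$\begin{aligned}\mathbb E\|g^k\|^2&\le\|u\|^2+\frac{\rho\|v\|^2}{n^2}\sum_{j\ge1}\frac{1-p_j}{p_j}\Big(\sum_{i\in G_j}w_i\Big)^2+\frac{2\sigma^2}{n^2}\sum_{j\ge0}\frac1{b_j}\sum_{i\in G_j}w_i^2\tau_i\\&\le\|u\|^2+(\|v\|^2+\varepsilon)\frac{2sQ(w)+\Sigma^2}{\nu^2t_0}\\&\le\|u\|^2+\kappa(\|v\|^2+\varepsilon).\end{aligned}$$
Squaring (2) gives $2\langle u,v\rangle\ge\|u\|^2+\kappa\|v\|^2$. Smoothness now yields
$$\mathbb Ef(x^{k+1})\le f(x^k)-\gamma\langle u,v\rangle+\frac\gamma8\mathbb E\|g^k\|^2\le f(x^k)-\frac{\gamma\kappa}8(3\|v\|^2-\varepsilon).$$
Summing over $k$,
$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(x^k)\|^2\le\frac\varepsilon3+\frac{32L\Delta}{3\kappa N}\le\varepsilon.$$
Finally, $N\le17L\Delta/(\kappa\varepsilon)$, which gives the time bound. ∎

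**Proof of Theorem 2.1.** Bound (4) is Lemma A.2 with $l=m$ and $J=0$.

For the first bound, take a minimizer $(w,l)$ of (3), and put $Z=D(w)\sqrt{\theta_\rho}$. Then $A_l(w)\le Z$ and $sQ(w)\le Z^2$. Set to zero the weights of all workers with $\tau_i>4\theta_\rho$. By Lemma A.1, this at most halves $D$. It remains to partition the remaining workers $i>l$ so that $\Sigma=O(\sqrt\Lambda Z)$.

The workers with $0<w_i\le1/2$ form one group. By Lemma A.1, its cost is at most $6Z^2$.

List the values $\sqrt{\tau_i}$ of the other workers as $u_1\ge\dots\ge u_M$. Their weights exceed $1/2$, so $\|u\|_1\le2Z$ and $\sqrt s\|u\|_2\le2Z$. Any set $G$ of positions in this list satisfies
$$\sqrt{\mathrm{cost}(G)}\le|G|\max_Gu+\sqrt{2s}\,\|u_G\|_2.\tag{6}$$
Let $a=\min\{n,\lfloor s\rfloor+1\}$. We group the positions as follows, omitting empty groups.

*Positions above $a$.* These exist only if $a>s$. Use the groups $(ja,(j+1)a]$ for $j\ge1$. For each of them, (6) is at most $3a\max_Gu$. Also, $a\max_Gu$ is at most the sum of the preceding $a$ entries, as in Candès et al. (2006). These groups contribute at most $3\|u\|_1$ to $\Sigma$.

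*Positions up to $a$.* Use the groups $(a_{j+1},a_j]$ for $j\ge0$, where $a_j=2a\cdot2^{-(3/2)^j}$. Only $O(\Lambda)$ of them are nonempty. By Cauchy–Schwarz, the second terms of (6) sum to $O(\sqrt{\Lambda s}\,\|u\|_2)$. Since $u_r\le\|u\|_2/\sqrt r$, the first term for group $j$ is at most
$$\frac{a_j}{\sqrt{a_{j+1}}}\|u\|_2=\sqrt{2a}\;2^{-(3/2)^j/4}\,\|u\|_2.$$
These terms sum to $O(\sqrt a\|u\|_2)=O(\sqrt s\|u\|_2+\|u\|_1)=O(Z)$. ∎

## B Proof of the Lower Bound

The gated chain with sign-consistent derivatives is modeled on Carmon et al. (2020). The Bernoulli masking, the random rotation and the radial compression follow that paper and Arjevani et al. (2022). Block chains have been used for other lower bounds, for example by Zhou (2026) and Li and Pan (2026). To our knowledge, the dichotomy in Lemma B.1 and the functions $F_k$ in Lemma B.2 are new.

Throughout this appendix, worker $i$ takes exactly $\tau_i$ seconds, and
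$$\theta=\frac{\theta_\rho}{3\cdot10^4},\qquad\bar m=\#\{i:\tau_i<\theta\}.$$

### B.1 A dichotomy

**Lemma B.1.** *At least one of the following holds.*

*(I) There is $\alpha\in[0,1]^n$ with $\sum_i\alpha_i=\nu$ and $\sum_{i\le\bar m}\alpha_i^2/\tau_i\le s/\theta$.*

*(II) There is an integer $m\in(q,\bar m]$ such that, with $\kappa=(m-q)/\nu$ and $I=\{i\le m:\tau_i\ge10^4\kappa\theta\}$,*
$$\sum_{m<i\le\bar m}\frac1{\tau_i}\le\frac s\theta,\qquad\sum_{i\in I}\sqrt{\tau_i/\theta}\ge100(m-q).$$

*Proof.* Suppose (I) fails. Since $\alpha$ can be scaled down, every $\alpha\in[0,1]^n$ that satisfies the inequality in (I) has $\sum_i\alpha_i<\nu$.

For $\lambda\in(0,\infty]$, put $\alpha_i(\lambda)=\min\{1,\tau_i/\lambda\}$ if $i\le\bar m$, and $\alpha_i(\lambda)=1$ otherwise. Let $Y(\lambda)=\sum_{i\le\bar m}\alpha_i(\lambda)^2/\tau_i$. The vector $\alpha(\tau_1)$ has sum $n\ge\nu$, so $Y(\tau_1)>s/\theta$. By continuity, $Y(\lambda)=s/\theta$ for some $\lambda$, which is infinite exactly when $s=0$.

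Let $m=\#\{i\le\bar m:\tau_i<\lambda\}$ and $H=\sum_{m<i\le\bar m}1/\tau_i$. Then $H\le s/\theta$. The inequality $\sum_i\alpha_i(\lambda)<\nu$ reads
$$\sum_{i\le m}\tau_i/\lambda<m-q.\tag{7}$$
In particular, $m>q$. It remains to prove the last inequality of (II).

Take $w_i=\min\{1,\lambda/\tau_i\}$ for $i\le\bar m$, and $w_i=0$ otherwise. Take $l=m-|I|$. Then $D:=D(w)=m-q+\lambda H$, where $\lambda H=0$ if $s=0$. We bound the three terms of (3).

- Since $\tau_l\le10^4\kappa\theta$, we have $\nu\tau_l/D\le10^4\theta$.
- If the last inequality of (II) fails, then $A_l(w)\le\sqrt\theta\,(100(m-q)+\lambda H)\le100\sqrt\theta D$.
- If $s>0$, then $Q(w)=\sum_{i\le m}\tau_i+\lambda^2H=\lambda^2s/\theta$, and $Q(w)\le\lambda D$ by (7). Hence $sQ(w)/D^2\le s\lambda^2/Q(w)=\theta$.

Failure of that inequality would thus give $\theta_\rho\le(2\cdot10^4+1)\theta$, a contradiction. ∎

### B.2 A block chain and its narrow versions

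Fix an even $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that is nonincreasing in $|t|$, equals $1$ for $|t|\le1$, and vanishes for $|t|\ge2$. Define
$$\varphi(t)=\int_0^t\zeta,\qquad\psi(t)=1-\zeta(2t),\qquad\chi(t)={\rm sign}(t)\psi(t).$$
Then $|\varphi|\le2$ and $\chi'=|\psi'|$. The function $\psi$ vanishes for $|t|\le1/2$ and equals $1$ for $|t|\ge1$.

Let $y\in\mathbb R^{BK}$ consist of blocks $y_1,\dots,y_B\in\mathbb R^K$. Write $\nabla_b$ for the gradient in block $b$. Define the gates and the chain by
$$\Gamma_0=1,\qquad\Gamma_b(y)=\psi\Big(\frac2K\sum_c\psi(y_{b,c})\Big),$$
$$F(y)=\sum_{b=1}^B\Gamma_{b-1}(y)\sum_c\varphi(y_{b,c})+4\|\psi'\|_\infty\sum_{b,c}\chi(y_{b,c}).$$

Next we perturb $F$ so that, among the coordinates of a block that are nearly zero, the gradient concentrates on the first $k$ or so. For $k\in[K]$, $\delta\in(0,1/4]$ and $u\in\mathbb R^K$, let
$$\zeta_c=\zeta(u_c/\delta^c),\qquad\pi_c=\zeta\Big(\frac2k\sum_{c'<c}\zeta_{c'}\Big),\qquad E_k(u)=\sum_{c=1}^K\Big(\frac{2K}k\pi_c-1\Big)\delta^c\varphi(u_c/\delta^c).$$
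Set
$$F_k(y)=F(y)+\sum_{b=1}^B\omega_b(y)E_k(y_b),\qquad\omega_b=\Gamma_{b-1}(1-\Gamma_b).$$
Let $\mathcal R(b,p)$ consist of all coordinates in blocks before $b$, together with the coordinates $(b,c)$ with $c\le p$.

**Lemma B.2.** *There is a universal $C_1\ge1$ such that, for all $B$ and $K$ and for sufficiently small $\delta$, the following hold for all $k\in[K]$ and all $y$.*

*(a) We have $|F|\le C_1BK$, $\|\nabla^2F\|\le C_1$, $\|\nabla_bF\|\le C_1\sqrt K$ and $\|\nabla_bF_k\|\le C_1K/\sqrt k$. If $|y_{b,c}|\ge2$, then $\partial_{b,c}F=\partial_{b,c}F_k=0$.*

*(b) If all gates equal $1$ at $y$, then $\nabla F_k=\nabla F$. Otherwise,*
$$\|\nabla F\|^2\ge K/2,\qquad\langle\nabla F_k,\nabla F\rangle\ge\tfrac34\|\nabla F\|^2,\qquad\|\nabla F_k\|\le7\sqrt{K/k}\,\|\nabla F\|.$$

*(c) Let $b\in[B]$ and let $p\le K/4$ be a nonnegative integer. Suppose $|y_j|\le\delta^K$ for all coordinates $j\notin\mathcal R(b,p)$. Then $\Gamma_{b'}(y)=0$ for $b'\ge b$. The gradient $\nabla F$ is supported on $\mathcal R(b,K)$, and $\nabla F_k$ is supported on $\mathcal R(b,p+k)$. If also $\Gamma_{b-1}(y)=0$, both are supported on $\mathcal R(b,p)$.*

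*Proof.* **The chain.** We have
$$\partial_{b,c}F=\Gamma_{b-1}\zeta(y_{b,c})+\partial_{b,c}\Gamma_b\sum_{c'}\varphi(y_{b+1,c'})+4\|\psi'\|_\infty|\psi'(y_{b,c})|,$$
where the middle term is absent for $b=B$. The last term dominates the absolute value of the middle one. Therefore
$$\partial_{b,c}F\ge\Gamma_{b-1}\zeta(y_{b,c}),\qquad\text{and}\qquad\partial_{b,c}F=\Gamma_{b-1}\ \text{ if }|y_{b,c}|\le1/2.\tag{8}$$
If $\Gamma_b<1$, then more than $K/2$ coordinates of block $b$ lie in $(-1,1)$. Hence
$$\Gamma_b<1\quad\Longrightarrow\quad\|\nabla_bF\|^2\ge\Gamma_{b-1}^2K/2.\tag{9}$$

Clearly $|F|=O(BK)$, and all partial derivatives of $F$ are $O(1)$. Each row of $\nabla^2F$ has a diagonal entry $O(1)$ and at most $3K$ other nonzero entries, each $O(1/K)$. This proves the bounds on $F$ in (a). The last claim of (a) holds because every scalar function applied to $y_{b,c}$ has zero derivative when $|y_{b,c}|\ge2$.

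**The perturbation.** In this step, the constants in $O(\cdot)$ may depend on $B$ and $K$, but not on $y$ or $\delta$.

We have $|E_k|=O(\delta)$. The factor $\pi_{c'}$ depends on $u_c$ only if $c'>c$. In that case its derivative is $O(\delta^{-c})$, and it multiplies a quantity of size $O(\delta^{c'})$. Thus
$$\nabla_b(F_k-F)=\omega_b\,e(y_b)+O(\delta),\qquad e_c(u):=\Big(\frac{2K}k\pi_c-1\Big)\zeta_c.\tag{10}$$

Put $S=\sum_c\zeta_c\le K$. The factor $\pi_c$ equals $1$ while the preceding partial sum is at most $k/2$, and it vanishes once that sum reaches $k$. So
$$\min\{S,k/2\}\le\sum_c\pi_c\zeta_c\le k+1.$$
It follows that
$$\sum_ce_c\ge0,\qquad\|e\|\le\frac{2K}k\sqrt{2k}+\sqrt K\le\frac{4K}{\sqrt k}.\tag{11}$$
Together with (10), this gives the bound on $\nabla_bF_k$ in (a).

The vector $e(y_b)$ is supported where $|y_{b,c}|\le2\delta\le1/2$. By (8), (10) and (11),
$$\langle\nabla F_k-\nabla F,\nabla F\rangle=\sum_b\omega_b\Gamma_{b-1}\sum_ce_c(y_b)+O(\delta)\ge-O(\delta).$$
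By (9), $\omega_b\le\sqrt{2/K}\,\|\nabla_bF\|$ for every $b$. Hence
$$\|\nabla F_k-\nabla F\|\le4\sqrt2\,\sqrt{K/k}\,\|\nabla F\|+O(\delta).$$

Suppose some gate is below $1$. Applying (9) to the first such gate gives $\|\nabla F\|^2\ge K/2$. Since $1+4\sqrt2<7$, the other inequalities in (b) follow for small $\delta$.

If all gates equal $1$, each nonnegative function $\omega_b$ vanishes at $y$. Its gradient then vanishes too, so $\nabla F_k=\nabla F$.

**Supports.** Under the hypothesis of (c), the argument of the outer $\psi$ in $\Gamma_{b'}$ is at most $1/2$ for $b'\ge b$. These gates are therefore zero.

Take a coordinate $(b',c)\notin\mathcal R(b,p)$. There $\psi'(y_{b',c})=0$, $\zeta(y_{b',c}/\delta^c)=1$ and $\zeta'(y_{b',c}/\delta^c)=0$. So, with no error term,
$$\partial_{b',c}F=\Gamma_{b'-1},\qquad\partial_{b',c}F_k=\frac{2K}k\,\Gamma_{b'-1}\,\pi_c(y_{b'}).$$
Both vanish if $\Gamma_{b'-1}=0$. Finally, $\pi_c(y_b)=0$ for $c>p+k$, because $\zeta_{p+1}=\dots=\zeta_{p+k}=1$. ∎

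### B.3 Embedding in high dimension

Let $U\in\mathbb R^{d\times BK}$ have orthonormal columns, and let $R_0>0$. Put
$$r(x)=\sqrt{1+\|x\|^2/R_0^2},\qquad y(x)=\frac{U^\top x}{r(x)},\qquad z(x)=\frac x{R_0r(x)}.$$
For $G\in\{F,F_1,\dots,F_K\}$, define $\bar G(x)=G(y(x))+\sqrt KR_0(r(x)-1)$. Then
$$\nabla\bar G=\mathbf M\,U\nabla G(y)+\sqrt Kz,\qquad\mathbf M:=(\mathbf I-zz^\top)/r,\qquad\|\mathbf M\|\le1.\tag{12}$$

**Lemma B.3.** *For sufficiently large $R_0$, independent of $d$ and $U$, the function $\bar F$ is $2C_1$-smooth and satisfies $\bar F(0)-\inf\bar F\le2C_1BK$. If $\Gamma_B(y(x))=0$, then $\|\nabla\bar F(x)\|^2\ge K/4$. At every $x$, and for every $k\in[K]$,*
$$\langle\nabla\bar F_k,\nabla\bar F\rangle\ge\tfrac12\|\nabla\bar F\|^2,\qquad\|\nabla\bar F_k\|\le8\sqrt{K/k}\,\|\nabla\bar F\|.\tag{13}$$

*Proof.* Here the constants in $O(\cdot)$ may depend on $B$ and $K$. The gap bound follows from Lemma B.2(a) and $r\ge1$. The maps $x/r(x)$ and $R_0r(x)$ have second derivatives of operator norm $O(1/R_0)$. Thus $\|\nabla^2\bar F\|\le C_1+O(1/R_0)$.

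By Lemma B.2(a), $\langle y,\nabla G(y)\rangle$ is uniformly bounded. Hence $\langle z,U\nabla G\rangle=\langle y,\nabla G\rangle/R_0=O(1/R_0)$. Since $\|z\|^2=1-r^{-2}$, any two of the functions satisfy
$$\langle\nabla\bar G,\nabla\bar G'\rangle=r^{-2}\langle\nabla G,\nabla G'\rangle+(1-r^{-2})K+O(1/R_0).$$

If all gates equal $1$, then $\nabla\bar F_k=\nabla\bar F$ by (12), and (13) is immediate.

Otherwise, let $P=r^{-2}\|\nabla F\|^2+(1-r^{-2})K\ge K/2$. Up to errors $O(1/R_0)$, Lemma B.2(b) gives
$$\|\nabla\bar F\|^2=P,\qquad\langle\nabla\bar F_k,\nabla\bar F\rangle\ge\tfrac34P,\qquad\|\nabla\bar F_k\|^2\le49(K/k)P.$$
The claims follow for large $R_0$. ∎

### B.4 Proof of Theorem 3.1

Set
$$C_2=64C_1^2,\qquad B=\Big\lfloor\frac{L\Delta}{C_2\varepsilon}\Big\rfloor,\qquad K=\Big\lceil\frac{4\theta}{\tau_1}\Big\rceil.$$
We take $c_0\le1/C_2$, so that $B\ge1$. Fix $\delta$ and $R_0$ as in Lemmas B.2 and B.3.

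**Step 1: Local functions.** We build functions $\Phi_i$ that have average $\bar F$ and satisfy strong growth.

In case (I) of Lemma B.1, take $\Phi_i=\sqrt\rho\,\alpha_i\bar F$. Put $m=0$ and $I=\emptyset$.

In case (II), put $\alpha_i=1$ for $i>m$. The set $I$ is nonempty and its members have $\tau_i<\theta$. Hence $\kappa<10^{-4}$ and $n-m=\nu(1-\kappa)>0$. For $i\in I$, define
$$k_i=\Big\lfloor\frac{K\tau_i}{4\theta}\Big\rfloor\ge\frac{K\tau_i}{8\theta},\qquad a_i=\frac{4\kappa n\sqrt{\tau_i}}{\sum_{j\in I}\sqrt{\tau_j}}\le\frac{\sqrt\rho}{25}\sqrt{\frac{\tau_i}\theta}.$$
The last inequality uses (II) and $\kappa n=\sqrt\rho\,(m-q)$. Let $\Psi=\frac1n\sum_{i\in I}a_i\bar F_{k_i}$, and set
$$\Phi_i=\begin{cases}a_i\bar F_{k_i},&i\in I,\\0,&i\in[m]\setminus I,\\\frac n{n-m}(\bar F-\Psi),&i>m.\end{cases}$$

Write $v=\nabla\bar F(x)$. By (13), $\|\nabla\bar F_{k_i}\|\le25\sqrt{\theta/\tau_i}\,\|v\|$. This proves strong growth for $i\le m$.

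Next, $\sum_{i\in I}a_i/n=4\kappa$, and $\tau_i\ge10^4\kappa\theta$ on $I$. Therefore
$$\langle\nabla\Psi,v\rangle\ge2\kappa\|v\|^2,\qquad\|\nabla\Psi\|\le\sqrt\kappa\,\|v\|.$$
It follows that $\|v-\nabla\Psi\|^2\le(1-3\kappa)\|v\|^2\le(1-\kappa)^2\|v\|^2$. Since $n/(n-m)=\sqrt\rho/(1-\kappa)$, strong growth also holds for $i>m$.

In both cases, $\Phi_i$ is a linear combination of $\bar F$ and the $\bar F_k$. Let $G_i$ be the same combination of $F$ and the $F_k$, and let $\ell_i$ be the sum of its coefficients. Then
$$\nabla\Phi_i=\mathbf MU\nabla G_i(y)+\ell_i\sqrt Kz.\tag{14}$$
Lemma B.2(a) gives
$$\|\nabla_bG_i\|\le2C_1\alpha_i\sqrt{\rho K}\qquad\text{for }i>m.\tag{15}$$
In case (II), this uses that the terms coming from $\Psi$ have block norm at most $4\kappa C_1\sqrt{8K/(10^4\kappa)}\le C_1\sqrt{\kappa K}$.

**Step 2: Scaling.** With $\beta=4\sqrt{\varepsilon/K}$, define
$$f_i(x)=\frac{2C_1\beta^2}L\,\Phi_i\Big(\frac{Lx}{2C_1\beta}\Big).$$
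This multiplies gradients by $\beta$ and preserves strong growth. By Lemma B.3, $f$ is $L$-smooth and has gap at most $C_2\varepsilon B/L\le\Delta$. From now on we identify each point with its rescaled version. Then
$$\Gamma_B(y(x))=0\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge4\varepsilon.\tag{16}$$

**Step 3: Noise.** Call worker $i$ *noisy* if $m<i\le\bar m$ and $\alpha_i>0$. By Lemma B.1, there are no such workers when $s=0$. All other workers return exact gradients.

Let $b(y)=1+\max\{b\in\{0,\dots,B\}:\Gamma_b(y)>0\}$. A noisy worker draws $\xi\sim{\rm Bernoulli}(p_i)$, where $p_i=\min\{1,C_2\alpha_i^2/s\}$. It returns $\beta$ times (14), with block $b(y)$ of $\nabla G_i(y)$ multiplied by $\xi/p_i$. Nothing is modified if $b(y)=B+1$.

This estimator is unbiased. By (15), its variance is at most $C_2\rho\alpha_i^2\varepsilon(1-p_i)/p_i\le\sigma^2$. So Assumptions 1.1–1.4 hold for every $U$. Lemma B.1 also gives
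$$\sum_{i\text{ noisy}}p_i/\tau_i\le C_2/\theta.\tag{17}$$

**Step 4: The speed of discovery.** Call a completed computation with $\xi=1$ a *success*. Put $t_0=0$. Let $t_b$ be the smaller of $t_{b-1}+\theta$ and the time of the first success strictly after $t_{b-1}$. Define the nondecreasing family of sets
$$\mathcal R_t=\mathcal R\Big(b,\Big\lfloor\frac{K(t-t_{b-1})}{4\theta}\Big\rfloor\Big)\qquad\text{for }t\in[t_{b-1},t_b),\ b\le B.$$
For $t\ge t_B$, let $\mathcal R_t$ contain all coordinates. A point $x$ chosen at time $t$ is *tame* if $|y_j(x)|\le\delta^K$ for all $j\notin\mathcal R_t$.

*Claim.* Suppose worker $i$ starts at a tame point at time $t'$ and finishes at $t=t'+\tau_i$. Then $\nabla G_i(y)$, after any masking, is supported on $\mathcal R_t$.

This is trivial if $t'\ge t_B$. So let $t'\in[t_{b-1},t_b)$ and $\mathcal R_{t'}=\mathcal R(b,p)$. By Lemma B.2(c), the support lies in the first $b$ blocks, which settles the case $t\ge t_b$. If $t<t_b$, then $\tau_i<\theta$, and there are three possibilities.

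- We have $G_i=0$, and there is nothing to prove.
- We have $i\in I$. The support lies in $\mathcal R(b,p+k_i)$, and the integer $p+k_i$ is at most $K(t-t_{b-1})/(4\theta)$.
- Worker $i$ is noisy. Since $t_{b-1}<t<t_b$, we have $\xi=0$. If $\Gamma_{b-1}(y)>0$, then $b(y)=b$ and block $b$ is erased. Otherwise, the support lies in $\mathcal R(b,p)$ by Lemma B.2(c).

This proves the claim.

**Step 5: Arbitrary randomized methods.** Fix a method, draw $U$ uniformly at random, and put $\bar t=B\theta/(16C_2)$. Consider a modified run in which an answer delivered at time $t$ uses only the coordinates in $\mathcal R_t$ of the possibly masked vector $\nabla G_i(y)$. By (14), this answer is determined by $x$, $U^\top x$, $\xi$ and the columns of $U$ indexed by $\mathcal R_t$.

Condition on the seed and on each worker's sequence of coins. We implement the modified run up to time $\bar t$ using the two operations of Lemma D.1. Call a time an *event* if a computation finishes or $\mathcal R_t$ grows. There are at most $BK+\sum_i\bar t/\tau_i$ events.

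At each event, first probe the at most $n$ points in progress that have not yet been probed. Then reveal the new columns, and then deliver the answers. Also probe the output when it is returned. The number of operations is bounded independently of $d$.

The output, and every point whose computation finishes, is probed before any column is revealed after the time of its choice. Moreover, $\|x\|/r(x)\le R_0$. Lemma D.1 with $\eta=\delta^K/R_0$ therefore shows that, for large $d$, all these points are tame with probability at least $7/8$. On that event, the claim shows by induction over the events that the modified run is the true run.

By (17), the expected number of successes up to $\bar t$ is at most $B/16$. With probability at least $7/8$, there are fewer than $B/2$. Each interval $[t_{b-1},t_b)$ ends with a success or has length $\theta$, and $\bar t/\theta\le B/16$. So in this case $t_B>\bar t$.

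When both events occur, Lemma B.2(c) and (16) show that any output returned by time $\bar t$ has $\|\nabla f\|^2\ge4\varepsilon$. Hence, for some fixed $U$,
$$\mathbb P\big(\text{the method stops by }\bar t\text{ and }\|\nabla f(\bar x)\|^2<4\varepsilon\big)\le1/4.$$
If the expected running time is at most $\bar t/4$, the method stops by $\bar t$ with probability at least $3/4$. Then $\mathbb E\|\nabla f(\bar x)\|^2\ge2\varepsilon$. Thus $T^*_\rho\ge\bar t/4=\Omega(\theta_\rho L\Delta/\varepsilon)$. ∎

## C Proof of Corollary 3.2 and Theorem 3.4

**Proof of (5).** Let $\alpha$ be as in Section 3.1. Every admissible $w$ satisfies
$$\sum_iw_i\alpha_i=\nu-\sum_i(1-w_i)\alpha_i\ge D(w).$$
Cauchy–Schwarz then gives $D(w)^2\le Q(w)\sum_i\alpha_i^2/\tau_i$. Both steps are equalities for $w_i=\lambda\alpha_i/\tau_i=\min\{1,\lambda/\tau_i\}$. ∎

**Proof of Corollary 3.2.** Let $m_0=\lfloor q\rfloor+1$. Every admissible $w$ has $\sum_{i\ge m_0}w_i\ge D(w)$. Considering $l\ge m_0$ and $l<m_0$ separately, and using Cauchy–Schwarz for $Q$, we get
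$$\frac{\nu\tau_l}{D(w)}+\frac{A_l(w)^2}{D(w)^2}\ge\tau_{m_0},\qquad\frac{Q(w)}{D(w)^2}\ge\frac{\tau_{m_0}}n.\tag{18}$$

(a) Let $\rho=1$ and $H_m=\sum_{i\le m}1/\tau_i$. Taking $l=0$ and $w_i=\tau_1/\tau_i$ on $[m]$, with zero weights elsewhere, gives $\theta_1\le\tau_m+s/H_m$.

Suppose $m$ minimizes $(m+s)/H_m$. Then $\tau_m\le(m+s)/H_m$. This is clear for $m=1$, and for $m>1$ the ratio is a mediant of $(m-1+s)/H_{m-1}$ and $\tau_m$. Thus $\theta_1\le2\min_m(m+s)/H_m$.

Conversely, take a minimizer of (3), and let $m=\#\{i:\tau_i\le4\theta_1\}$. Lemma A.1 and Cauchy–Schwarz give $D^2/4\le QH_m$. Hence $(m+s)/H_m\le8\theta_1$.

Now let $\rho\ge n^2$. Then $\nu\le1$, $m_0=n$, and $D(w)\le\nu-(1-w_i)\le\nu w_i$ for every $i$. With (18), this gives $\theta_\rho\ge\tau_n+s\sum_i\tau_i/\nu^2$. Equality holds at $w=(1,\dots,1)$ and $l=n$.

(b) For $\rho=2$, we have $0.29n<q<0.293n$. The lower bound follows from (18) and Theorem 3.1. For the upper bound, apply (4) with weight one on the first $\lceil0.3n\rceil$ workers, for which $D\ge0.007n$.

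(c) We have $\theta_\rho\ge V_\rho\sigma^2/\varepsilon$. For the upper bound, apply (4) with $m=n$ and the minimizer of (5), which does not depend on $\varepsilon$.

(d) Here $q=\nu=n/2$. Put $k=\lceil\sqrt{n/2}\rceil$, give weight one to the first $q+k$ workers, and take $l=q$. This shows $\theta_4\le\nu/k+k=O(\sqrt n)$.

At a minimizer of (3), Lemma A.1 gives $q+D/2\le\#\{i:\tau_i\le4\theta_4\}\le q+4\theta_4$. So $D\le8\theta_4$. If $l\ge1$, then $\theta_4\ge n/(16\theta_4)$. If $l=0$, then $A_l\ge q$ and $\theta_4\ge(n/(16\theta_4))^2$. In both cases $\theta_4=\Omega(\sqrt n)$. Since $s=0$, Theorems 2.1 and 3.1 match up to constants. ∎

**Proof of Theorem 3.4.** (a) Let $h$ and $\kappa$ be as in (2). Both $h$ and $f-h$ are convex, so $h$ is $L$-smooth. By strong growth, every point of $X^*$ minimizes $h$.

By (2), $\langle\nabla h,\nabla f\rangle\ge\kappa\|\nabla f\|^2$. So $h-\kappa f$ is nonincreasing along the gradient flow of $f$, which converges to a point of $X^*$. Therefore
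$$h(x)-\min h\ge\kappa(f(x)-\min f)\ge\frac{\kappa\mu}2{\rm dist}(x,X^*)^2.$$
The last step uses that the PŁ condition implies $f(x)-\min f\ge\frac\mu2{\rm dist}(x,X^*)^2$ (Karimi et al., 2016).

Let $x_*$ be the projection of $x$ onto $X^*$. Convexity and smoothness of $h$ give
$$\langle\nabla h(x),x-x_*\rangle\ge\max\Big\{\frac{\kappa\mu}2\|x-x_*\|^2,\ \frac1L\|\nabla h(x)\|^2\Big\}.$$
Run Algorithm 1 with $G_0=[m]$ and $t_0=\tau_m$. Then $g^k$ is unbiased for $\nabla h(x^k)$, with variance at most $\varsigma^2=2\sigma^2Q(w)/(n^2\tau_m)$. For $\gamma\le1/L$, the errors $e_k=\mathbb E\,{\rm dist}(x^k,X^*)^2$ therefore satisfy
$$e_{k+1}\le(1-\gamma\kappa\mu/2)e_k+\gamma^2\varsigma^2.$$

With $\gamma=\min\{1/L,\kappa\mu a/(4\varsigma^2)\}$, a phase of $\lceil3/(\gamma\kappa\mu)\rceil$ steps reduces an error bound $2a$ to $a$. Halving the bound from $R^2$ until it is at most $\varepsilon$ takes
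$$O\Big(\frac L{\kappa\mu}\log\frac{R^2}\varepsilon+\frac{\varsigma^2}{\kappa^2\mu^2\varepsilon}\Big)$$
steps of at most $\tau_m$ seconds each. The claim follows from $n\kappa=\sqrt\rho\,D(w)$.

(b) We use the two-point argument of Tyurin (2026, Theorem 3.7), with the curvatures capped to respect strong growth. Take $\alpha$ from (5), $d=1$, $x_*=\pm4\sqrt\varepsilon$ and
$$f_i(x)=\tfrac12\sqrt\rho\,\alpha_i\mu(x-x_*)^2,$$
with additive $\mathcal N(0,\sigma^2)$ gradient noise. Then $f(x)=\frac\mu2(x-x_*)^2$, and all the assumptions hold.

By the chain rule, the KL divergence between the two laws of the observations up to time $t$ is at most
$$\sum_i\frac t{\tau_i}\cdot\frac{32\rho\alpha_i^2\mu^2\varepsilon}{\sigma^2}=\frac{32t\mu^2\varepsilon}{V_\rho\sigma^2}.$$
For the stated time budget, this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So for one of the two signs, $|\bar x-x_*|\ge4\sqrt\varepsilon$ with probability at least $1/4$, and $\mathbb E|\bar x-x_*|^2\ge4\varepsilon$. ∎

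## D Auxiliary Results

The next lemma is a form of the random rotation argument of Carmon et al. (2020) and Arjevani et al. (2022). We include a short proof that does not optimize the dimension.

**Lemma D.1.** *Fix integers $N,M\ge1$ and $\eta>0$. Let $U=(u_1,\dots,u_N)$ be uniformly distributed among $d\times N$ matrices with orthonormal columns. A deterministic adaptive procedure performs at most $M$ operations of two kinds:*

- *a probe chooses $x\in\mathbb R^d$ and receives $U^\top x$;*
- *a reveal chooses a new index $j$ and receives $u_j$.*

*Consider the event that some probe $x$ satisfies $|\langle u_j,x\rangle|>\eta\|x\|$ for a column not yet revealed. Its probability tends to zero as $d\to\infty$, uniformly over procedures.*

*Proof.* Let $W_t$ be the span of the probed points and revealed columns after $t$ operations, and let $P_t$ be the projector onto it. An orthogonal map that fixes $W_t$ pointwise does not change the first $t$ answers when it is applied to $U$. The conditional law of $U$ given these answers is therefore invariant under all such maps.

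Suppose operation $t+1$ is a probe that enlarges $W_t$ by a unit vector $e\perp W_t$. The earlier answers determine $e$, so invariance gives $\mathbb E\langle u_j,e\rangle^2\le1/(d-M)$. Put $\eta_0=\min\{\eta^2,1/2\}/(M2^M)$. With probability at least $1-NM/((d-M)\eta_0)$, all these squared inner products are at most $\eta_0$. We work on that event.

Let $a_t$ be the maximum of $\|P_tu_j\|^2$ over the unrevealed columns, or zero if there are none. A probe gives $a_{t+1}\le a_t+\eta_0$.

A reveal of $u_{j'}$ adds the direction $(\mathbf I-P_t)u_{j'}$, whose squared norm is at least $1-a_t$. Its inner product with another column $u_j$ is $-\langle P_tu_j,P_tu_{j'}\rangle$. So, as long as $a_t\le1/2$,
$$a_{t+1}\le a_t+\frac{a_t^2}{1-a_t}\le2a_t.$$

By induction, $a_t\le t2^t\eta_0\le\min\{\eta^2,1/2\}$ for all $t\le M$. A point probed in operation $t$ lies in $W_t$, which proves the lemma. ∎
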